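\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{myDef}{Definition}
\newtheorem{assum}{Assumption}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \w {\mathbf{w}}
\def \bv {\mathbf{v}}
\def \bu {\mathbf{u}}
\def \br {\mathbf{r}}
\def \ze {\mathbf{0}}
\def \E {\mathbb{E}}
\def \R {\mathbb{R}}
\def \F {\mathbb{F}}
\def \W {\mathcal{W}}

\title{A Participation Lower Bound at Arbitrarily Small Heterogeneity for Dimension-Free Decentralized\\ Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many nodes of a network must contribute data in order to find a $(\delta,\epsilon)$-Goldstein stationary point of the average of their $L$-Lipschitz objectives. For initial gap $\Delta\geq L\delta$, the dimension-free algorithm of Wan et al.\ (2026) samples $O(L^2\Delta\delta^{-1}\epsilon^{-3})$ nodes and queries one gradient at each. For $\epsilon\leq c\min\{L,\Delta/\delta,L^2\delta/\Delta\}$, with $c$ an absolute constant, we prove that every randomized algorithm needs $\Omega(L^2\Delta\delta^{-1}\epsilon^{-3})$ nodes. This holds even if each of these nodes reveals its entire objective, and even if the mean-square gradient heterogeneity is at most an arbitrarily small $\sigma^2>0$. The bound does not depend on $\sigma$ and loses no logarithmic factor, although one node suffices when $\sigma=0$. The same bound applies to the number of samples under unlimited reuse, at every positive noise variance. The hard instances need polynomially many nodes and have doubly exponential dimension, so the result concerns dimension-free guarantees. Our main tool is a conversion from monotone zero-chains to networks in which each node can advance the chain only once.
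\end{abstract}

\section{Introduction}
In decentralized optimization, $n$ nodes cooperate to solve
\[
\min_{\x\in\R^d} f(\x)=\frac1n\sum_{i=1}^n f_i(\x),
\]
where only node $i$ has access to $f_i$. If the objectives are Lipschitz but neither smooth nor convex, the usual target is a $(\delta,\epsilon)$-Goldstein stationary point \citep{Zhang20}. \citet{Wan26} recently gave a decentralized algorithm that finds one with $O(\delta^{-1}\epsilon^{-3})$ samples in every dimension. It relies on client sampling: each iteration draws a random node and asks it for a single stochastic gradient. In a large network, almost every iteration therefore involves the data of a new node.

This appears wasteful in two ways. A node that has been recruited could answer many more queries. Moreover, the guarantee does not improve when the nodes are similar, although a single node is enough when they are identical. The existing $\Omega(\delta^{-1}\epsilon^{-3})$ lower bounds \citep{Cutkosky23,Kornowski26} exclude neither saving, because they count gradient queries. For algorithms that see entire functions, the known lower bounds have order $\sigma^2/\epsilon^2$, where $\sigma^2$ is the gradient variance \citep{Foster19,Arjevani23}, and are vacuous once $\sigma\leq\epsilon$. We therefore ask whether a dimension-free algorithm can use fewer nodes when it has full access to each of them and their objectives are nearly identical.

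We show that it cannot. Let the objectives be $L$-Lipschitz with initial gap $\Delta$, and suppose that $\epsilon\leq c\min\{L,\Delta/\delta,L^2\delta/\Delta\}$ for a small absolute constant $c$. For every $\sigma>0$ and every sufficiently large $n$, we construct high-dimensional instances with
\[
\frac1n\sum_{i=1}^n\|\nabla f_i(\x)-\nabla f(\x)\|^2\leq\sigma^2\quad\text{for all }\x
\]
on which any algorithm must inspect $\Omega(L^2\Delta\delta^{-1}\epsilon^{-3})$ local objectives. Computation and communication are free. If also $L\delta\leq\Delta$, this matches the guarantee of \citet{Wan26} up to a constant. In that range, the dimension-free number of participating nodes is thus discontinuous in the heterogeneity:
\[
1\ \text{ if }\sigma=0,\qquad\qquad \Theta(L^2\Delta\delta^{-1}\epsilon^{-3})\ \text{ for every }\sigma>0.
\]
Viewing each local objective as one sample gives the same conclusion for the number of samples, no matter how they are reused.

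The difficulty is that a typical node must know almost the whole gradient at any fixed point, yet its complete objective must be worth only one step of progress. To reconcile these demands, we take many copies of a zero-chain, index them by words over an alphabet of colors, and hide their coordinates behind random keys. A node of color $c$ may advance a copy $a$ that does not contain $c$, but only when it is shown keys from copies beginning with $ac$. At a fixed point, such copies have usually progressed as far as $a$, so this rule rarely matters. Along a sequence of steps, however, it allows each color to be used just once. We then implement the rule by Lipschitz functions whose descriptions do not disclose the keys.

Our instances have doubly exponential dimension, and some growth of the dimension is unavoidable. We show that one node suffices if $\sigma\sqrt d$ is small enough in terms of the other parameters. One node also suffices, in every dimension, if the local objectives have a fixed smoothness constant and $\sigma$ is small enough. The discontinuity is therefore specific to guarantees that are both dimension-free and nonsmooth.

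\section{Related Work}
We review query bounds for Goldstein stationarity and then results that allow data to be reused.

\subsection{Query Complexity of Nonsmooth Nonconvex Optimization}
\citet{Zhang20} gave the first finite-time guarantees for Goldstein stationarity. \citet{Cutkosky23} obtained the stochastic rate $O(\delta^{-1}\epsilon^{-3})$ through online learning. They also derived a matching query lower bound from \citet{Arjevani23}, using noise comparable to the Lipschitz constant. Decentralized versions were developed by \citet{Sahinoglu24} and, with client sampling, by \citet{Chen26a}. \citet{Wan26} obtained a sample bound independent of $d$, with only a logarithmic dependence on $d$ in the communication.

The closest lower bound is due to \citet{Kornowski26}. In the same parameter range as ours, he proves that zero-respecting algorithms need $\Omega(L^2\Delta\delta^{-1}\epsilon^{-3})$ queries even with exact gradients. This says nothing about participation, because one node could answer all those queries. Our base function borrows his architecture, namely the Euclidean norm of block residuals minus a sum of block rewards. His shifted median lets each query expose one new coordinate per block, but different points with the same support can expose different coordinates. Since our algorithms see all points at once, we replace the median by a perturbed trimmed mean. The use of small shifts to order coordinates goes back to \citet{Nemirovski94}.

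\subsection{Sample Complexity with Data Reuse}
\citet{Foster19} distinguish query complexity from sample complexity, in which whole sample functions are observed, and study both for convex problems. They and \citet[Lemma 11]{Arjevani23} give sample lower bounds of order $\sigma^2/\epsilon^2$. \citet{Arora23} point out the lack of stronger sample lower bounds for nonconvex stationarity. \citet{Chen26b} prove query lower bounds for smooth problems in which earlier samples can be queried again.

That adaptivity can exhaust a data set is known from adaptive data analysis. \citet{Hardt14} and \citet{Steinke15} combine fingerprinting codes with encryption against an interactive mechanism, and we take from them the idea of hiding information by one-time pads. In our setting the objectives are fixed in advance and must be Lipschitz, and we use no fingerprinting code. Our keys are checked by polynomial evaluation, as in secret sharing \citep{Shamir79} and authentication by hashing \citep{Wegman81}.

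\section{Preliminaries}
This section specifies the model, recalls two known results, and defines the chains that our conversion accepts. We write $[n]=\{1,\ldots,n\}$ and $[t]_+=\max\{t,0\}$.

\subsection{Problem Setup}
\begin{assum}\label{as:gap}
The global objective satisfies $f(\ze)-\inf f\leq\Delta$.
\end{assum}
\begin{assum}\label{as:lip}
Every $f_i$ is $L$-Lipschitz and continuously differentiable.
\end{assum}
\begin{assum}\label{as:het}
For every $\x\in\R^d$, it holds that $\frac1n\sum_{i=1}^n\|\nabla f_i(\x)-\nabla f(\x)\|^2\leq\sigma^2$.
\end{assum}
\noindent\textbf{Remark.} Assumption~\ref{as:lip} puts no bound on the smoothness constant, and requiring differentiability only strengthens a lower bound. Assumption~\ref{as:het} is a standard measure of heterogeneity \citep{Lian17}.

\begin{myDef}
For continuously differentiable $f$, let $\|\nabla f(\x)\|_\delta$ be the distance from $\ze$ to the convex hull of $\{\nabla f(\y):\|\y-\x\|\leq\delta\}$. The point $\x$ is $(\delta,\epsilon)$-Goldstein stationary if $\|\nabla f(\x)\|_\delta\leq\epsilon$.
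\end{myDef}

\begin{myDef}
An \emph{$m$-node algorithm} knows $n$, $d$ and all problem parameters. It adaptively opens at most $m$ nodes, receives the entire function $f_i$ from each opened node $i$, and returns a point $\hat\x$. It may use randomness and unlimited computation.
\end{myDef}
This definition covers every decentralized protocol, on any graph and with any messages, in which at most $m$ nodes access their objectives. Nodes that only relay messages are not counted. If $\sigma=0$, each $f_i$ differs from $f$ by a constant, so $m=1$ suffices. The general benchmark is the following result, stated after rescaling.

\begin{lem}[Corollary 1 of \citealp{Wan26}]\label{lem:upper}
Suppose that Assumption~\ref{as:gap} holds, $\epsilon\leq L$, and $f_i=\E[F_i(\cdot;\xi)]$ with unbiased stochastic gradients. Suppose also that the Lipschitz constant and the gradient norm of $F_i(\cdot;\xi)$ have second moments at most $L^2$. There is an algorithm that achieves $\E\|\nabla f(\hat\x)\|_\delta\leq\epsilon$ with $O(L^2(\Delta+L\delta)\delta^{-1}\epsilon^{-3})$ stochastic gradient queries in total.
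\end{lem}

\subsection{Randomized Smoothing}
For an $L$-Lipschitz function $\Phi$ and $r>0$, put $\Phi^{(r)}(\x)=\E[\Phi(\x+r\bu)]$, where $\bu$ is uniform in the unit ball. Then $\Phi^{(r)}$ is $L$-Lipschitz and continuously differentiable, and for all $\x$ \citep{Duchi12,Lin22},
\begin{equation}\label{eq:smooth}
|\Phi^{(r)}(\x)-\Phi(\x)|\leq rL,\qquad \nabla\Phi^{(r)}(\x)=\E[\nabla\Phi(\x+r\bu)].
\end{equation}

\subsection{Monotone Zero-Chains}
We use a variant of the robust zero-chains of \citet{Carmon20}. The coordinates are divided into stages, and the function ignores all stages beyond the one that is currently being reached.

\begin{myDef}\label{def:chain}
A $1$-Lipschitz function $h:\R^D\to\R$ is a \emph{$(T,\Delta_0,\delta_0,\epsilon_0)$-chain}, where $\Delta_0,\delta_0>0$ and $\epsilon_0\in(0,1]$, if there are a surjective stage map $\lambda:[D]\to[T]$ and numbers $0<\omega\leq1\leq\Lambda$ with the following properties.
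\begin{enumerate}
\item[(C1)] $h(\ze)=0$, $h\geq-\Delta_0$, and $h$ is nonincreasing in every coordinate.
\item[(C2)] Let $p\in\{0,\ldots,T\}$. If $|z_j|,|z'_j|\leq\omega$ whenever $\lambda(j)>p$, and $z_j=z_j'$ whenever $\lambda(j)\leq p+1$, then $h(\z)=h(\z')$.
\item[(C3)] If $z_j=0$ whenever $\lambda(j)=T$, there is a unit vector $\w\geq\ze$ such that $\langle\nabla h(\z'),\w\rangle\leq-\epsilon_0$ at every point of differentiability with $\|\z'-\z\|\leq\delta_0$.
\item[(C4)] $\langle\nabla h(\z),\z\rangle\geq-\Lambda$ at every point of differentiability.
\end{enumerate}
\end{myDef}

\section{Our Chain-to-Network Conversion}
We first describe the conversion and then apply it to a chain with $\Theta(\delta^{-1}\epsilon^{-3})$ stages. Proofs not given here are in the appendix.

\subsection{Detailed Construction}\label{sec:construction}
Fix a chain $h$ and a number $\sigma>0$. Set
\begin{equation}\label{eq:params}
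\begin{gathered}
\zeta=\min\Big\{\sigma,\frac{\epsilon_0}{100}\Big\},\quad
\alpha=\frac{\zeta^2}{675},\quad
R=\Big\lceil\frac{4T}{\alpha}\Big\rceil,\quad
N=\Big\lceil\frac R\alpha\Big\rceil,\quad
J=T+RD,\\
\rho=\frac{\delta_0}{6},\quad
\kappa=\frac1{\sqrt{DN}},\quad
B=\frac{2400(\Lambda+\delta_0)}{\epsilon_0^2},\quad
n_0=\Big\lceil\frac{128DNJB^2}{\alpha\omega^2}\Big\rceil.
\end{gathered}
\end{equation}
Let $n\geq n_0$, and note that $n_0\geq\max\{N,T\}$. We build one function for each \emph{label} $i\in[n]$, and assign the labels to the nodes at the end. The \emph{color} of $i$ is the element $c(i)\in[N]$ congruent to $i$ modulo $N$.

\paragraph{Copies of the chain.}
Let $\W$ be the set of words over $[N]$ of length $0,\ldots,R-1$. We write $|a|$ for the length of $a$, $ac$ for $a$ followed by the color $c$, and $b\succeq a$ if $b$ begins with $a$. A word is \emph{$c$-free} if it does not contain $c$. Sums over words always range over $\W$. Define
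\[
\mu(a)=R^{-1}N^{-|a|},\qquad \nu(a,b)=N^{|a|+1-|b|}.
\]
Then $\mu$ is a probability distribution on $\W$. For $b\succeq ac$, the number $\nu(a,b)$ is the probability that a random continuation of $ac$ passes through $b$. For every color $c$ and every $Y:\W\to[0,\infty)$,
\begin{equation}\label{eq:count}
\sum_{a\ c\text{-free}}\mu(a)\sum_{b\succeq ac}\nu(a,b)Y(b)\leq N\sum_{b}\mu(b)Y(b).
\end{equation}
Indeed, $\mu(a)\nu(a,b)=N\mu(b)$, and $a$ must be the part of $b$ before its first $c$.

\paragraph{Keys.}
Let $q$ be the least prime larger than $\max\{n+RD,100B^2/\rho^2\}$. For $r\geq0$, put $V_r=\F_q^{J^r}$, and let $\mathcal K_r$ be the set of polynomials of degree less than $J$ with coefficients in $V_r$. Evaluation at any $J$ distinct points of $\F_q$ is a bijection from $\mathcal K_r$ to $V_r^J$. Since $|\mathcal K_r|=|V_{r+1}|$, we may fix an injection $\mathcal K_r\to V_{r'}$ for every $r'>r$. We denote each of them by $\iota$.

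A \emph{slot} is a pair $s=(a,j)\in\W\times[D]$, and its stage is $\lambda(j)$. Each slot receives an independent uniform \emph{true key} $k_s\in\mathcal K_{|a|}$. A point $\x$ has one real coordinate $x_s(k)$ for every slot $s=(a,j)$ and every $k\in\mathcal K_{|a|}$. We use the norm
\[
\|\x\|^2=\sum_{a}\mu(a)\sum_{j\in[D]}\sum_{k\in\mathcal K_{|a|}}x_{(a,j)}(k)^2
\]
and take gradients with respect to its inner product. A fixed rescaling of the coordinates identifies this space with the standard $\R^d$, where $d\leq RN^RDq^{J^R}$. Let $z_s(\x)=x_s(k_s)$ and $\z_a(\x)=(z_{(a,j)}(\x))_{j\in[D]}$. The nodes will approximate the $1$-Lipschitz function
\[
H(\x)=\sum_a\mu(a)\,h(\z_a(\x)).
\]

\paragraph{Local data.}
There is a \emph{link of color $c$} from $s'=(b,j')$ to $s=(a,j)$ if
\begin{equation}\label{eq:link}
a\text{ is $c$-free},\qquad b\succeq ac,\qquad \lambda(j)\leq\lambda(j')+1.
\end{equation}
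Associate with $s=(a,j)$ the point $e_s=n+|a|D+j\in\F_q$. A label $i$ of color $c$ holds
\begin{enumerate}
\item the share $k_s(i)$ of every slot $s$;
\item the key $k_{(a,j)}$ whenever $a$ is $c$-free and $\lambda(j)=1$;
\item the ciphertext $E_{s',s}=k_{s'}(e_s)+\iota(k_s)$ of every link of color $c$ from $s'$ to $s$.
\end{enumerate}
Its \emph{candidates} for $s$ form the set $\mathcal L_{i,s}=\{k\in\mathcal K_{|a|}:k(i)=k_s(i)\}$. The true key is always a candidate, while each false key is a candidate for fewer than $J$ labels. For this label, we say that $(s',k')$ \emph{unlocks} $(s,k)$ if there is a link of color $c$ from $s'$ to $s$, $k'\in\mathcal L_{i,s'}$, and $k'(e_s)+\iota(k)=E_{s',s}$. Along a link, the true key of $s'$ unlocks the true key of $s$ and no other key of $s$.

\paragraph{Local objectives.}
Simply ignoring a coordinate until it is unlocked would give a large Lipschitz constant. Instead, a label reads all candidates through a narrow dead zone around zero, and removes the dead zone of an unlocked candidate. For $s=(a,j)$ and $k\in\mathcal L_{i,s}$, define
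\[
G_{i,s,k}(\x)=\Bigg(\sum_{((b,j'),k')\text{ unlocks }(s,k)}\nu(a,b)\,x_{(b,j')}(k')^2\Bigg)^{1/2},
\qquad
\tau_{i,s,k}(\x)=\kappa\Big[\frac\omega2-G_{i,s,k}(\x)\Big]_+ .
\]
The \emph{reading} $\hat z_{i,s}(\x)$ is zero if $a$ contains $c(i)$. If $a$ is $c(i)$-free and $\lambda(j)=1$, it equals $z_s(\x)$. In all other cases,
\begin{equation}\label{eq:reading}
\hat z_{i,s}(\x)=\max_{k\in\mathcal L_{i,s}}[x_s(k)-\tau_{i,s,k}(\x)]_+-\max_{k\in\mathcal L_{i,s}}[-x_s(k)-\tau_{i,s,k}(\x)]_+ .
\end{equation}
Put $\hat\z_{i,a}=(\hat z_{i,(a,j)})_{j\in[D]}$ and $H_i(\x)=\sum_a\mu(a)h(\hat\z_{i,a}(\x))$.

A point of very large norm could put weight on all keys at once. To deal with such points, let
\[
\chi(\x)=\min\{1,[2-\|\x\|/B]_+\},\qquad \varphi(\x)=3\int_0^{\|\x\|}\min\{t/B,1\}\,dt,
\]
and define
\begin{equation}\label{eq:phi}
\Phi=\chi H+\varphi,\qquad \Phi_i=\chi H_i+\varphi .
\end{equation}
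Finally, let $r_0=\min\{\rho,\Delta_0/15\}$ and give the functions $\Phi_1^{(r_0)},\ldots,\Phi_n^{(r_0)}$ to the nodes in a uniformly random order, independent of the keys. The function of label $i$ depends on the keys only through the data held by $i$.

\subsection{Theoretical Guarantees}
Our first result shows that every stage of the chain costs one node.

\begin{thm}\label{thm:conversion}
Let $h$ be a $(T,\Delta_0,\delta_0,\epsilon_0)$-chain, let $\sigma>0$, and let $n\geq n_0$ with $n_0$ as in \eqref{eq:params}. Every instance constructed above satisfies Assumptions~\ref{as:gap}--\ref{as:het} with $\Delta=2\Delta_0$, $L=15$ and the given $\sigma$. For $m<T$, the output of every $m$-node algorithm satisfies
\[
\Pr\Big[\|\nabla f(\hat\x)\|_{\delta_0/6}>\frac{\epsilon_0}{16}\Big]\geq0.99,
\]
where the probability is over the instance and the algorithm.
\end{thm}

\noindent\textbf{Remark.} The parameter $\sigma$ affects the size of the network and the dimension. It has no effect on the Lipschitz constant, the gap, the accuracy, or the number of nodes that must be opened.

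We next construct a long chain. Let $M\geq K\geq1$ be integers. For $\omega\geq0$ and $\bv\in\R^{2M}$, define
\begin{equation}\label{eq:mean}
u_\omega(\bv)=\frac1M\sum_{t=0}^{M-1}\ \max_{S\subseteq[2M],\,|S|\leq t}\Big\{\min_{j\notin S}(v_j+2\omega j)-4M\omega|S|\Big\}.
\end{equation}
Thus $u_0$ is the mean of the $M$ smallest entries. A small positive $\omega$ barely changes this value, but it makes $u_\omega$ depend on a tail of small entries only through the first of them. Fix $\omega=1/(100M^3)$. For $\z=(\z^1,\ldots,\z^K)\in(\R^{2M})^K$, let $\psi_0=1$ and, for $\ell\in[K]$,
\[
\psi_\ell(\z)=\min\{1,[u_0(\z^\ell)-1]_+\},\qquad
r_\ell(\z)=[4\psi_{\ell-1}(\z)-1-u_\omega(\z^\ell)]_+ .
\]
With $\br=(r_1,\ldots,r_K)$, set
\begin{equation}\label{eq:base}
g(\z)=\|\br(\z)\|-4\sum_{\ell=1}^K\psi_\ell(\z),\qquad h(\z)=\frac{g(\z)-g(\ze)}9 .
\end{equation}

\begin{prop}\label{prop:chain}
The function $h$ in \eqref{eq:base} is a $\big(KM,\,K,\,\sqrt M/40,\,1/(15\sqrt M)\big)$-chain with $D=2KM$, $\omega=1/(100M^3)$ and $\Lambda=2K$.
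\end{prop}

Theorem~\ref{thm:conversion} and Proposition~\ref{prop:chain} together give our main result.

\begin{cor}\label{cor:main}
There is an absolute constant $c>0$ with the following property. Let $L,\Delta,\delta,\sigma>0$, let $0<\epsilon\leq c\min\{L,\Delta/\delta\}$, and suppose that
\[
m\leq c\,\frac{L^2}{\epsilon^2}\min\Big\{\frac{\Delta}{\delta\epsilon},\frac{L^2}{\epsilon^2}\Big\}.
\]
\begin{enumerate}
\item[(i)] There is an $n_0$, polynomial in $L/\min\{\epsilon,\sigma\}$, such that for every $n\geq n_0$ the following holds in some finite dimension $d$. Every $m$-node algorithm has an instance satisfying Assumptions~\ref{as:gap}--\ref{as:het} on which $\|\nabla f(\hat\x)\|_\delta>2\epsilon$ with probability at least $0.99$. In particular, $\E\|\nabla f(\hat\x)\|_\delta>\epsilon$.
\item[(ii)] In some finite dimension, the same conclusion holds for every estimator that observes $m$ independent sample functions $F(\cdot;\xi)$ in full. Here $f=\E[F(\cdot;\xi)]$ satisfies Assumption~\ref{as:gap}, every $F(\cdot;\xi)$ is $L$-Lipschitz and continuously differentiable, and $\E\|\nabla F(\x;\xi)-\nabla f(\x)\|^2\leq\sigma^2$ for all $\x$.
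\end{enumerate}
\end{cor}
\begin{proof}
Choose
\[
M=\Big\lfloor\Big(\frac{L}{7200\epsilon}\Big)^2\Big\rfloor,\qquad
K=\min\Big\{M,\Big\lfloor\frac{\Delta\sqrt M}{32L\delta}\Big\rfloor\Big\}.
\]
If $c$ is small enough, both numbers are positive, $M=\Theta(L^2/\epsilon^2)$ and $K=\Theta(\min\{\Delta/(\delta\epsilon),L^2/\epsilon^2\})$. Decreasing $c$ further gives $m<KM$. Apply Theorem~\ref{thm:conversion} to the chain of Proposition~\ref{prop:chain} with heterogeneity $15\sigma/L$. The resulting instances have gap at most $2K$, radius $\rho=\sqrt M/240$ and accuracy threshold $1/(240\sqrt M)$. Replace each $f_i$ by
\[
\x\mapsto\frac{L\delta}{15\rho}\,f_i\Big(\frac{\rho\x}{\delta}\Big).
\]
The Lipschitz constant becomes $L$, the heterogeneity becomes $\sigma$, and the radius becomes $\delta$. The gap is at most $32L\delta K/\sqrt M\leq\Delta$, and the threshold is $L/(3600\sqrt M)\geq2\epsilon$. By averaging, one fixed instance is hard for the given algorithm. Since $K\leq M$, the bound on $n_0$ follows from \eqref{eq:params}. This proves (i).

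For (ii), take $n=n_0$ and $F(\cdot;\xi)=f_\xi$ with $\xi$ uniform on $[n]$. An estimator that draws $m$ samples is then an $m$-node algorithm.
\end{proof}

\noindent\textbf{Remark.} If $L\delta\leq\Delta$ and $\epsilon\leq cL^2\delta/\Delta$, Corollary~\ref{cor:main} and Lemma~\ref{lem:upper} agree up to an absolute constant. Part (ii) also applies to a network of any size whose nodes all sample from the same distribution, with $m$ counting the samples drawn by all nodes together. For $n=n_0$, our dimension is such that $\log\log d$ is at most polynomial in $L/\min\{\epsilon,\sigma\}$.

\medskip
\noindent\textbf{Remark.} Because $\|\nabla f_i-\nabla f\|\leq2L$ and $\sigma$ is arbitrary, the lower bound persists, with larger $n_0$ and $d$, when Assumption~\ref{as:het} bounds any fixed finite moment. It does not persist under the uniform condition $\max_i\sup_\x\|\nabla f_i(\x)-\nabla f(\x)\|\leq\epsilon/2$. In that case any $(\delta,\epsilon/2)$-Goldstein stationary point of $f_1$ solves the problem.

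\medskip
Finally, the discontinuity at $\sigma=0$ disappears once either the dimension or the smoothness constant is bounded.

\begin{prop}\label{prop:upper}
Suppose that Assumptions~\ref{as:gap}--\ref{as:het} hold with $\sigma>0$, and that $\epsilon\leq L$. A $(\delta,\epsilon)$-Goldstein stationary point can be found with probability at least $2/3$
\begin{enumerate}
\item[(i)] from $\lceil Cd\sigma^2(\Delta+L\delta)\delta^{-1}\epsilon^{-3}\rceil$ nodes, where $C$ is an absolute constant;
\item[(ii)] from one node, if every $\nabla f_i$ is $\beta$-Lipschitz and $\sigma\leq2^{-\lceil72\beta\Delta/\epsilon^2\rceil}\epsilon/6$.
\end{enumerate}
\end{prop}

\section{Conclusion and Future Work}
For $L\delta\leq\Delta$ and $\epsilon\leq cL^2\delta/\Delta$, we have shown that a dimension-free algorithm needs $\Theta(L^2\Delta\delta^{-1}\epsilon^{-3})$ participating nodes in a large network, and equally many samples. Neither full access to the data nor any positive bound on the mean-square heterogeneity improves the sample guarantee of \citet{Wan26} by more than a constant factor. Two questions are left open. We do not know whether the same bound holds in polynomial dimension, and Proposition~\ref{prop:upper} only forces $d=\Omega(L^2/\sigma^2)$. In addition, for $\epsilon\gg L^2\delta/\Delta$ our lower bound is $\Omega(L^4\epsilon^{-4})$ and does not match the upper bound. By Theorem~\ref{thm:conversion}, a longer chain in that range would improve it.

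\appendix
\section{Proof of Theorem~\ref{thm:conversion}}
The proof uses four lemmas. The first two hold for every choice of keys, and show that the local objectives are Lipschitz and close to $\Phi$.

\begin{lem}\label{lem:lip}
For every label $i$ and all $\x,\y$, it holds that $\sum_a\mu(a)\|\hat\z_{i,a}(\x)-\hat\z_{i,a}(\y)\|^2\leq16\|\x-\y\|^2$.
\end{lem}

\begin{lem}\label{lem:agree}
For almost every $\x$, it holds that $\frac1n\sum_{i=1}^n\|\nabla\Phi_i(\x)-\nabla\Phi(\x)\|^2\leq\zeta^2$.
\end{lem}

Let $\Pi$ be the orthogonal projection onto the coordinates $x_s(k_s)$ of the slots of stage $T$. The other two lemmas show that these coordinates cannot be found, and that they are needed for stationarity.

\begin{lem}\label{lem:secret}
Fix a set $\mathcal C$ of $T-1$ labels. Conditionally on all data held by $\mathcal C$, we have $\Pr[k_s=k]\leq1/q$ for every slot $s$ of stage $T$ and every key $k$.
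\end{lem}

\begin{lem}\label{lem:descent}
If $\|\x\|>\epsilon_0B/24$ or $\|\Pi\x\|\leq\rho$, there is a unit vector $\bv$ such that $\langle\nabla\Phi(\y),\bv\rangle\geq\epsilon_0/10$ for almost every $\y$ with $\|\y-\x\|\leq2\rho$.
\end{lem}

We first verify the assumptions. All readings vanish at $\ze$, so $H_i(\ze)=0$. By Lemma~\ref{lem:lip} and the Cauchy--Schwarz inequality, $H_i$ is $4$-Lipschitz. Hence $|H_i|\leq8B$ on the support of $\chi$, and $\Phi_i$ has Lipschitz constant at most $4+8+3=15$. Also $\Phi_i(\ze)=0$ and $\Phi_i\geq-\Delta_0$. By \eqref{eq:smooth} and $15r_0\leq\Delta_0$, Assumptions~\ref{as:gap} and \ref{as:lip} hold. Lemma~\ref{lem:agree}, \eqref{eq:smooth} and Jensen's inequality give
\begin{equation}\label{eq:close}
\frac1n\sum_{i=1}^n\|\nabla\Phi_i^{(r_0)}(\x)-\nabla\Phi^{(r_0)}(\x)\|^2\leq\zeta^2\quad\text{for all }\x.
\end{equation}
Since the mean minimizes the mean-square deviation, Assumption~\ref{as:het} follows. Moreover, \eqref{eq:close} implies $\|\nabla f-\nabla\Phi^{(r_0)}\|\leq\zeta\leq\epsilon_0/100$ everywhere.

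If $\x$ satisfies the hypothesis of Lemma~\ref{lem:descent}, then \eqref{eq:smooth} and $r_0\leq\rho$ give $\langle\nabla f(\y),\bv\rangle\geq0.09\epsilon_0$ whenever $\|\y-\x\|\leq\rho$. This inequality passes to convex combinations, so $\|\nabla f(\x)\|_\rho>\epsilon_0/16$. It remains to prove that
\begin{equation}\label{eq:goal}
\Pr\big[\|\hat\x\|\leq B\text{ and }\|\Pi\hat\x\|>\rho\big]\leq0.01 .
\end{equation}
We may assume that the algorithm opens exactly $T-1$ distinct nodes and is told their labels and data. Given the keys, the algorithm's randomness and the labels seen so far, the next label is uniform among the unused ones. The sequence of opened labels is therefore independent of the keys and of the algorithm's randomness. Condition on this sequence and this randomness. The keys remain independent and uniform, and $\hat\x$ is a function of the data of a fixed set $\mathcal C$. By Lemma~\ref{lem:secret},
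\[
\E\big[\|\Pi\hat\x\|^2\mid\text{data of }\mathcal C\big]\leq\|\hat\x\|^2/q .
\]
Markov's inequality bounds the probability in \eqref{eq:goal} by $B^2/(q\rho^2)\leq0.01$. \qed

\section{Proof of Lemma~\ref{lem:lip}}
Let $c=c(i)$, $\bv=\x-\y$, and $Y(b)=\sum_j\sum_kv_{(b,j)}(k)^2$. For a $c$-free word $a$, put $\Gamma(a)^2=\sum_{b\succeq ac}\nu(a,b)Y(b)$. For $s=(a,j)$, each $G_{i,s,k}$ is a seminorm, so
\[
|G_{i,s,k}(\x)-G_{i,s,k}(\y)|\leq G_{i,s,k}(\bv)\leq\Gamma(a).
\]
A maximum changes by at most the largest change of its arguments. Thus \eqref{eq:reading} gives
\[
|\hat z_{i,s}(\x)-\hat z_{i,s}(\y)|\leq2\Big(\sum_kv_s(k)^2\Big)^{1/2}+2\kappa\Gamma(a).
\]
This bound also holds at stage one, and the readings of words containing $c$ are zero. By \eqref{eq:count}, the sum of $\mu(a)\Gamma(a)^2$ over the $c$-free words is at most $N\|\bv\|^2$. The triangle inequality now yields
\[
\Big(\sum_a\mu(a)\|\hat\z_{i,a}(\x)-\hat\z_{i,a}(\y)\|^2\Big)^{1/2}\leq2\|\bv\|+2\kappa\sqrt{DN}\|\bv\|=4\|\bv\|. \qed
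\]

\section{Proof of Lemma~\ref{lem:agree}}
On $\{\|\x\|>2B\}$, all functions in \eqref{eq:phi} equal $\varphi$. After discarding a null set, we may therefore fix a point $\x$ with $\|\x\|<2B$ at which $\Phi$ and all $\Phi_i$ are differentiable and $|z_s(\x)|\neq\omega$ for every slot $s$. For a word $b$ and a label $i$, define
\begin{align*}
p(b)&=\max\big(\{0\}\cup\{\lambda(j):|z_{(b,j)}(\x)|>\omega\}\big),\\
Y_i(b)&=\sum_{j\in[D]}\ \sum_{k\in\mathcal L_{i,(b,j)}\setminus\{k_{(b,j)}\}}x_{(b,j)}(k)^2 .
\end{align*}
These are the progress of copy $b$ and the weight on its false candidates. With $c=c(i)$, call $a$ \emph{good} for $i$ if
\begin{enumerate}
\item[(G1)] $a$ is $c$-free;
\item[(G2)] $p(a)=0$, or $\sum_{b\succeq ac,\ p(b)=p(a)}\nu(a,b)\geq1/2$;
\item[(G3)] $Y_i(a)<\kappa^2\omega^2/16$ and $\sum_{b\succeq ac}\nu(a,b)Y_i(b)<\omega^2/16$.
\end{enumerate}
Let $\mathcal B_i$ be the set of the other words. The progress values are locally constant and (G3) is strict, so a good word stays good in a neighborhood of $\x$.

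\paragraph{Good copies are evaluated exactly.}
Let $a$ be good and let $s=(a,j)$ with $\lambda(j)\geq2$. A false candidate $k$ is unlocked only by false candidates. Hence (G3) gives $G_{i,s,k}<\omega/4$, and so $\tau_{i,s,k}>\kappa\omega/4>|x_s(k)|$. Only the true key contributes to \eqref{eq:reading}, that is,
\[
\hat z_{i,s}=[z_s-\tau_{i,s,k_s}]_+-[-z_s-\tau_{i,s,k_s}]_+ .
\]
In particular, $|\hat z_{i,s}|\leq|z_s|$. Suppose in addition that $\lambda(j)\leq p(a)+1$, which forces $p(a)\geq1$. Every $b\succeq ac$ with $p(b)=p(a)$ has a slot $s'$ of stage $p(a)$ with $|z_{s'}|>\omega$. By \eqref{eq:link}, $(s',k_{s'})$ unlocks $(s,k_s)$. Thus (G2) gives $G_{i,s,k_s}\geq\omega/\sqrt2$, so $\tau_{i,s,k_s}=0$ and $\hat z_{i,s}=z_s$. At stage one, this equality holds by definition.

Consequently, $\hat\z_{i,a}$ and $\z_a$ agree up to stage $p(a)+1$, and their entries beyond stage $p(a)$ have absolute value at most $\omega$. By (C2), $h(\hat\z_{i,a})=h(\z_a)$ in a neighborhood of $\x$. In that neighborhood, $\Phi_i-\Phi=\chi U_i$, where
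\[
U_i(\y)=\sum_{a\in\mathcal B_i}\mu(a)\big(h(\hat\z_{i,a}(\y))-h(\z_a(\y))\big).
\]
With $\mathcal B_i$ held fixed, $U_i$ vanishes at $\ze$. By Lemma~\ref{lem:lip} and the Cauchy--Schwarz inequality, it is $5\sqrt{\mu(\mathcal B_i)}$-Lipschitz on the whole space. Since $\chi$ is $(1/B)$-Lipschitz with values in $[0,1]$ and $\|\x\|<2B$,
\begin{equation}\label{eq:badgrad}
\|\nabla\Phi_i(\x)-\nabla\Phi(\x)\|\leq15\sqrt{\mu(\mathcal B_i)} .
\end{equation}

\paragraph{Most copies are good.}
Draw $i$ uniformly from $[n]$ and, independently, $a\sim\mu$. By a union bound, (G1) fails with probability at most $R/N\leq\alpha$.

For (G2), first suppose that $c$ is uniform on $[N]$. Draw $\pi$ uniformly from $[N]^R$, and let $a_t$ be its prefix of length $t$. If $t$ is uniform on $\{0,\ldots,R-1\}$, then $(a_t,\pi_{t+1})$ has the law of $(a,c)$. Call $t$ \emph{final} if $p(a_t)\geq1$ and $p(a_{t'})\neq p(a_t)$ for all $t<t'<R$. Each of the $T$ positive progress values has at most one final index, so $t$ is final with probability at most $T/R$. On the other hand, condition on a pair $(a_t,\pi_{t+1})$ that violates (G2). The sum in (G2) is the expected number of later indices with the same progress, so $t$ is final with conditional probability greater than $1/2$. Hence (G2) fails with probability at most $2T/R$. The actual color $c(i)$ takes each value with probability at most $2/N$, which gives the bound $4T/R\leq\alpha$.

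For (G3), recall that a false key is a candidate for fewer than $J$ labels. Therefore $\E[Y_i(a)]\leq J\|\x\|^2/n\leq4JB^2/n$. By Markov's inequality and \eqref{eq:count}, the probability that (G1) holds and (G3) fails is at most
\[
\Big(\frac{16}{\kappa^2\omega^2}+\frac{16N}{\omega^2}\Big)\frac{4JB^2}{n}\leq\frac{128DNJB^2}{n\omega^2}\leq\alpha .
\]
Altogether, $\frac1n\sum_i\mu(\mathcal B_i)\leq3\alpha$. The lemma follows from \eqref{eq:badgrad} and $225\cdot3\alpha=\zeta^2$. \qed

\section{Proof of Lemma~\ref{lem:secret}}
Let $\upsilon(a)$ be the number of colors in $\{c(i):i\in\mathcal C\}$ that do not occur in $a$. Call a slot $(a,j)$ \emph{exposed} if $\lambda(j)\leq\upsilon(a)$, and \emph{hidden} otherwise. All slots of stage $T$ are hidden, and all slots whose keys are held directly by $\mathcal C$ are exposed.

Consider a link from $(b,j')$ to $(a,j)$ whose color $c$ belongs to a label in $\mathcal C$. Every color in $a$ occurs in $b$, and $c$ occurs in $b$ but not in $a$. Hence $\upsilon(a)\geq\upsilon(b)+1$. If $(b,j')$ is exposed, then
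\begin{equation}\label{eq:closed}
\lambda(j)\leq\lambda(j')+1\leq\upsilon(b)+1\leq\upsilon(a),
\end{equation}
so $(a,j)$ is exposed as well.

We now change variables. For an exposed slot, keep its key. For a hidden slot $s'=(b,j')$, replace its key by the following $J$ elements of $V_{|b|}$:
\begin{itemize}
\item the value $k_{s'}(0)$;
\item the $T-1$ shares $k_{s'}(i)$ with $i\in\mathcal C$;
\item for every $t\in\{0,\ldots,R-1\}$ and $j\in[D]$, the value $k_{s'}(n+tD+j)$, to which we add $\iota(k_{(a,j)})$ if $t<|b|$, where $a$ is the prefix of $b$ of length $t$.
\end{itemize}
The $J$ evaluation points are distinct because $q>n+RD$. Given the keys of all shorter words, these elements are therefore in bijection with $k_{s'}$. By induction on the word length, the whole change of variables is a bijection between finite product sets. The new variables are thus independent and uniform.

The data of $\mathcal C$ are determined by the new variables other than the values $k_{s'}(0)$ of hidden slots. Indeed, their shares of hidden slots and their ciphertexts of links leaving hidden slots appear in the list above. Their remaining shares and directly held keys depend only on exposed keys. By \eqref{eq:closed}, so do their ciphertexts of links leaving exposed slots. Hence, for hidden $s$, the value $k_s(0)$ is conditionally uniform on a set of at least $q$ elements. Since $k_s=k$ implies $k_s(0)=k(0)$, the lemma follows. \qed

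\section{Proof of Lemma~\ref{lem:descent}}
For almost every $\y$, the function $h$ is differentiable at every $\z_a(\y)$, and
\begin{equation}\label{eq:gradH}
\langle\nabla H(\y),\bv\rangle=\sum_a\mu(a)\langle\nabla h(\z_a(\y)),\z_a(\bv)\rangle\quad\text{for all }\bv.
\end{equation}
Moreover, almost everywhere,
\begin{equation}\label{eq:gradPhi}
\nabla\Phi(\y)=\chi(\y)\nabla H(\y)+\theta(\y)\frac{\y}{\|\y\|},\qquad
\theta(\y)=\begin{cases}3\|\y\|/B,&\|\y\|<B,\\ 3-H(\y)/B,&B<\|\y\|<2B,\\ 3,&\|\y\|>2B.\end{cases}
\end{equation}
Since $|H(\y)|\leq\|\y\|$, we have $\theta(\y)\geq\min\{3\|\y\|/B,1\}$. Below, $\y$ is such a point with $\|\y-\x\|\leq2\rho$. Note that $2\rho\leq\delta_0\leq\epsilon_0B/2400$.

Suppose first that $\|\x\|>\epsilon_0B/24$, and take $\bv=\x/\|\x\|$. Then $\|\y-\x\|\leq\|\x\|/100$, so $\theta(\y)\geq0.12\epsilon_0$ and $\langle\y,\bv\rangle\geq0.98\|\y\|$. By (C4) and \eqref{eq:gradH}, $\langle\nabla H(\y),\y\rangle\geq-\Lambda$. Hence
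\[
\langle\nabla H(\y),\bv\rangle\geq-\frac{\Lambda+2\rho}{\|\x\|}\geq-\frac{24(\Lambda+\delta_0)}{\epsilon_0B}=-\frac{\epsilon_0}{100}.
\]
Substituting into \eqref{eq:gradPhi} gives $\langle\nabla\Phi(\y),\bv\rangle\geq(0.12\cdot0.98-0.01)\epsilon_0\geq\epsilon_0/10$.

Suppose next that $\|\x\|\leq\epsilon_0B/24$ and $\|\Pi\x\|\leq\rho$. Let $\x^0=\x-\Pi\x$. The last stage of every $\z_a(\x^0)$ vanishes, so (C3) supplies a unit vector $\w_a\geq\ze$ for each $a$. Let $\bv$ be the vector supported on the true keys with $\z_a(\bv)=-\w_a$. It has unit norm. Since $\|\y-\x^0\|\leq3\rho=\delta_0/2$, Markov's inequality shows that the words with $\|\z_a(\y)-\z_a(\x^0)\|\leq\delta_0$ have total weight at least $3/4$. For these words, the inner product in \eqref{eq:gradH} is at least $\epsilon_0$. For the others it is nonnegative, by (C1). Finally, $\|\y\|\leq\epsilon_0B/12$ gives $\chi(\y)=1$ and $0\leq\theta(\y)\leq\epsilon_0/4$. Therefore $\langle\nabla\Phi(\y),\bv\rangle\geq3\epsilon_0/4-\epsilon_0/4\geq\epsilon_0/10$. \qed

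\section{Proof of Proposition~\ref{prop:chain}}
Put $\eta=4M^2\omega=1/(25M)$. We first record four properties of \eqref{eq:mean}.
\begin{enumerate}
\item[(a)] Both $u_0$ and $u_\omega$ are nondecreasing in every entry, and adding $t$ to all entries adds $t$ to their values. Hence they are $1$-Lipschitz in the maximum norm, and so in the Euclidean norm.
\item[(b)] The function $u_0$ is the minimum of the averages over all sets of $M$ entries. Hence it is positively homogeneous and $M^{-1/2}$-Lipschitz.
\item[(c)] Every offset $2\omega j-4M\omega|S|$ has absolute value at most $\eta$. Hence $|u_\omega-u_0|\leq\eta$, and $u_\omega$ is piecewise affine with constant terms of absolute value at most $\eta$.
\item[(d)] On the set where $|v_j|\leq\omega$ for all $j\geq j_0$, the function $u_\omega$ does not depend on the entries with $j>j_0$.
\end{enumerate}
To prove (d), write $\tilde v_j=v_j+2\omega j$. On that set,
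\[
\tilde v_{j_0}\leq\tilde v_j\leq\tilde v_{j_0}+4M\omega\quad\text{for all }j>j_0.
\]
Suppose that $S$ contains $j_0$ but omits some $j>j_0$. Removing $j_0$ from $S$ lowers the minimum in \eqref{eq:mean} by at most $4M\omega$, and lowers the penalty by exactly $4M\omega$. Each maximum can therefore be restricted to the sets that omit $j_0$ or contain every $j>j_0$. For these sets, the minimum is attained at an index at most $j_0$. This proves (d).

By (a) and (b), the map $\br$ is $(1+4/\sqrt M)$-Lipschitz and $4\sum_\ell\psi_\ell$ is $4\sqrt{K/M}$-Lipschitz. Since $K\leq M$, the function $g$ is $9$-Lipschitz and $h$ is $1$-Lipschitz. We assign entry $j$ of block $\ell$ to stage $(\ell-1)M+\min\{j,M\}$, so that $T=KM$.

\paragraph{Property (C1).}
At the origin only $r_1$ is nonzero, so $g(\ze)\leq3+\eta\leq4$. As $g\geq-4K$, we get $h\geq-K$. Now let $\z''\geq\z'$ coordinatewise. Put $d_\ell=\psi_\ell(\z'')-\psi_\ell(\z')\geq0$, with $d_0=0$, and let $\gamma_\ell\geq0$ be the increase of $u_\omega$ on block $\ell$. Then $r_\ell(\z'')\leq[r_\ell(\z')-\gamma_\ell]_++4d_{\ell-1}$. Since the Euclidean norm of $(d_{\ell-1})_{\ell\in[K]}$ is at most $\sum_{\ell\in[K]}d_\ell$,
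\begin{equation}\label{eq:mono}
g(\z'')-g(\z')\leq\big\|[\br(\z')-\boldsymbol\gamma]_+\big\|-\|\br(\z')\|\leq0 .
\end{equation}

\paragraph{Property (C2).}
The case $p=T$ is trivial. Otherwise write $p+1=(\ell-1)M+j_0$ with $j_0\in[M]$. The points $\z$ and $\z'$ agree on the blocks before $\ell$. On block $\ell$, they agree up to entry $j_0$, and their entries from $j_0$ onward have absolute value at most $\omega$. By (d), they give the same value of $u_\omega$ on this block. At least $M$ entries of the block are at most $\omega$, so $\psi_\ell=0$ at both points. On every later block $\ell'$, we have $\psi_{\ell'}=0$ and $u_\omega\geq-\omega-\eta>-1$, and thus $r_{\ell'}=0$. Hence $g(\z)=g(\z')$.

\paragraph{Property (C3).}
If the last stage of $\z$ vanishes, then $u_0(\z^K)\leq0$. Let $\ell$ be the first block with $u_0(\z^\ell)<2$. Then $\psi_{\ell-1}(\z)=1$, so $\|\br(\z)\|\geq r_\ell(\z)\geq1-\eta\geq0.96$. If $\|\z'-\z\|\leq\sqrt M/40$, then (b) and (c) give
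\[
\|\br(\z')-\br(\z)\|\leq\frac{5\|\z'-\z\|}{\sqrt M}+2\eta\sqrt K\leq0.125+0.08\leq\frac{\|\br(\z)\|}4 .
\]
With $\hat\br=\br(\z)/\|\br(\z)\|$, it follows that $\br(\z')\neq\ze$ and $\langle\br(\z'),\hat\br\rangle\geq\sqrt{15/16}\,\|\br(\z')\|\geq0.9\|\br(\z')\|$. Let $\w$ be the nonnegative unit vector whose entries in each block $\ell'$ all equal $\hat r_{\ell'}/\sqrt{2M}$. By (a) and \eqref{eq:mono}, for $t>0$,
\[
g(\z'+t\w)-g(\z')\leq\Big\|\br(\z')-\frac{t\hat\br}{\sqrt{2M}}\Big\|-\|\br(\z')\| .
\]
Dividing by $9t$ and letting $t\downarrow0$ gives $\langle\nabla h(\z'),\w\rangle\leq-0.1/\sqrt{2M}\leq-1/(15\sqrt M)$.

\paragraph{Property (C4).}
Consider right derivatives along $t\mapsto t\z$ at $t=1$. By homogeneity of $u_0$, the derivative of each $\psi_\ell$ lies in $[0,2]$. By (c), the derivative of $u_\omega(t\z^\ell)$ is at most $u_\omega(\z^\ell)+\eta$. If $u_\omega(\z^\ell)>3$, then $r_\ell$ vanishes near $\z$. Otherwise, the derivative of $r_\ell$ is at least $-4$. As $\br\geq\ze$, the derivative of $\|\br\|$ is at least $-4\sqrt K$. Therefore $\langle\nabla h(\z),\z\rangle\geq-(4\sqrt K+8K)/9\geq-2K$. \qed

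\section{Proof of Proposition~\ref{prop:upper}}
Both parts adapt standard arguments. The first adds noise, as in adaptive data analysis \citep{Dwork15,Russo16}. The second compares two trajectories, as in \citet{Hardt16}.

\paragraph{Part (i).}
Apply Lemma~\ref{lem:upper} with accuracy $\epsilon/6$ and Lipschitz parameter $2L$ to the sample functions $f(\x)+\langle\xi,\x\rangle$, where $\xi\sim\mathcal N(\ze,L^2I_d/d)$. This ideal run makes $Q=O(L^2(\Delta+L\delta)\delta^{-1}\epsilon^{-3})$ queries $\y_1,\ldots,\y_Q$. By Markov's inequality, it fails with probability at most $1/6$. Denote its law by $\mathbb P$.

The actual algorithm draws $m$ independent uniform nodes, forms the average $\tilde f$ of their objectives, and runs the same procedure with $\tilde f$ in place of $f$. Let $\tilde{\mathbb P}$ be its law given the drawn nodes. The chain rule for the Kullback--Leibler divergence gives
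\[
\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=\frac d{2L^2}\sum_{t=1}^Q\E_{\mathbb P}\|\nabla\tilde f(\y_t)-\nabla f(\y_t)\|^2 .
\]
The law $\mathbb P$ does not depend on the drawn nodes. By Assumption~\ref{as:het}, the expected divergence is therefore at most $dQ\sigma^2/(2L^2m)$. For $m\geq9dQ\sigma^2/L^2$, Pinsker's and Jensen's inequalities bound the expected total variation distance by $1/6$. The failure probability is then at most $1/3$.

\paragraph{Part (ii).}
Let $Q=\lceil72\beta\Delta/\epsilon^2\rceil$ and draw one uniform node $i$. Let $\x_t$ and $\x'_t$ be the iterates of gradient descent on $f$ and on $f_i$, started at $\ze$ with step size $1/\beta$. The descent lemma gives $Q^{-1}\sum_{t<Q}\|\nabla f(\x_t)\|^2\leq2\beta\Delta/Q\leq\epsilon^2/36$. The points $\x_t$ are deterministic, so Assumption~\ref{as:het} yields
\[
\E\|\x'_{t+1}-\x_{t+1}\|\leq2\,\E\|\x'_t-\x_t\|+\sigma/\beta ,
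\]
and hence $\E\|\x'_t-\x_t\|\leq2^t\sigma/\beta$. Output $\hat\x=\x'_t$ with $t$ uniform on $\{0,\ldots,Q-1\}$. Then
\[
\E\|\nabla f(\hat\x)\|_\delta\leq\E\|\nabla f(\hat\x)\|\leq\epsilon/6+2^Q\sigma\leq\epsilon/3,
\]
and Markov's inequality completes the proof. \qed

\end{document}
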